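# The Information Cost of Manipulation-Resistance with Many Targets: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender that protects one target from sybil attacks must discard a logarithmic amount of information from each genuine rater. One might hope that a system with many targets could pool their feedback and pay this price once per rater. We show that it cannot, if sybils may pose as informed raters and as targets. Consider a system with room for $N$ raters and $N$ targets, where targets are served one at a time and predictions are scored by squared error. Any recommender that holds the total damage from $\sqrt N$ sybils to a constant on every history must lose $\Omega(N^{3/2})$ units of information on some population whose members all agree. On sufficiently sparse data, it does asymptotically no better than ignoring the ratings. The exponent is tight when the rater accounts are listed in advance: a randomized, computationally inefficient recommender suffers no expected damage and loses $O(N^{3/2}\log N)$ relative to any given prediction rule. If accounts are unlimited and damage must be at most a small $\varepsilon$ per sybil, the cost is $\Omega(\log\frac1\varepsilon)$ for every rater–target pair.

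**Keywords:** Recommender systems, sybil attacks, aggregate damage, information loss

## 1. INTRODUCTION

A recommender system is valuable because each person can benefit from the experience of many others. Most pairs of users have rated few items in common, so a system seldom learns much about a rater from any single target. If it is to decide whom to believe, it must combine evidence across targets.

This creates an opening for an attacker with many identities, or *sybils*. Some sybils can supply ratings, while others pose as targets and confirm those ratings.

Resnick and Sami [9] call a recommender $(n,c)$-robust if $n$ sybils cannot raise its prediction error by more than $c$. For one target, they give a lower bound of $\Omega(\log\frac nc)$ on the information lost per genuine rater, the same order as the loss of their Influence Limiter [8]. This is a modest entrance fee. They leave open what happens when damage is summed over all legitimate targets, noting that their bound is then very weak and that feedback from several targets might be used to judge a rater, as O'Donovan and Smyth [7] propose.

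Can a rater pay the logarithmic fee once and then be believed by everyone? We show that the answer is no. In a system with room for $N$ accounts of each kind, for fixed $c$ and any $n\ge\sqrt N$, the cost per user is $\Omega(\sqrt N)$.

On sparse data, this cost consumes nearly everything. Suppose that there are $K=o(N)$ raters, that each target consults $o(\sqrt K)$ of them, and that each rater has a record of $o(n)$ items. Even if every rating is correct, a robust recommender is asymptotically no more accurate than the constant prediction $1/2$.

These bounds assume that damage is limited on every history. If it is limited only in expectation over identically distributed items, the square-root bound survives up to a polylogarithmic factor. We also show that a guarantee of $\varepsilon$ damage per sybil, for arbitrarily many sybils, forces the logarithmic fee to be paid again for every target.

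Finally, we construct a recommender with cost $O(\sqrt N\log N)$ per account and no expected damage. It requires that targets be served one at a time and that all rater accounts, sybils included, be listed at the start. Our lower bounds hold under these same conditions, so in this model the exponent $1/2$ is exact.

## 2. THE MODEL

We extend the model of [9] to many targets. Section 2.1 describes predictions and their scores, section 2.2 defines robustness, and section 2.3 introduces the populations on which we measure information loss.

### 2.1 Sessions and Scores

An account is either a rater or a target. A system has *capacity* $N$ if it has $N$ rater names and $N$ target names.

A *history* $h$ consists of a set of raters, called the *roster*, and a sequence of *sessions* belonging to distinct targets. The recommender sees the roster at the start. A session is a finite sequence of items. For each item, the recommender sees the names of the target and the item, together with ratings from some members of the roster. It predicts $q\in[0,1]$, sees the target's label $y\in\{0,1\}$, and incurs loss $(q-y)^2$. As in [9], events have an order but no timestamps.

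The recommender may use everything it has seen, and it may randomize. We write $\ell_u(h)$ for its expected loss in the session of target $u$.

A *partial information structure* is a random history with a fixed roster and schedule. Each item has an independent, identically distributed state, and each account's rating or label is a fixed function of that state. The *ideal recommender* knows the structure and predicts the conditional probability that $y=1$. The *information loss* of a recommender is the amount by which its expected total loss exceeds that of the ideal recommender.

### 2.2 Damage and Robustness

For a set $D$ of accounts, let $h-D$ be the history with their roster entries, ratings and sessions deleted. If $D$ is the set of sybils, then $h-D$ is what would have happened without the attack.

**DEFINITION 1.** The *aggregate damage* of $D$ in $h$ is
$$\sum_{u\notin D}\big[\ell_u(h)-\ell_u(h-D)\big].$$
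A recommender is *$(n,c)$-robust* if this is at most $c$ for every $h$ and every $D$ with $|D|\le n$. It is *weakly $(n,c)$-robust* if the same bound holds in expectation for every partial information structure and every such $D$.

Both forms of guarantee are discussed for one target in [9]. Under weak robustness, the sybils need only behave like sincere users with their own signals and tastes.

### 2.3 Sparse Populations

The population $\mathcal U(K,M,\gamma)$ has $K$ raters and $M$ targets, with uniformly random distinct names. Each session has $\gamma$ new items. Each item has an independent fair label and is rated by one uniformly chosen rater, whose rating equals the label.

The ideal recommender has zero loss on $\mathcal U$, while ignoring the ratings costs $1/4$ per item. A rater's record has expected length $\rho=M\gamma/K$.

**DEFINITION 2.** For a positive integer $g$, the parameters $(K,M,\gamma)$ are *$g$-sparse* if $g$ divides $M$ and
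$$1\le\rho\le\frac{n}{2g^2},\qquad \gamma^2\le\frac{K}{2g^2},\qquad K\le\frac Ng,\qquad M\le\frac N2 .$$

## 3. LOWER BOUNDS ON INFORMATION LOSS

Consider an attack that duplicates a rater. The two copies agree for a long time and then disagree on the items of a batch of new targets. The attacker adds enough targets of its own that each copy appears right half the time. Every genuine target in the batch then loses the use of one rating.

This alone proves little, because damage is a net quantity. The recommender could compensate by serving earlier targets better whenever the duplicate is present. However, it cannot tell which rater will be attacked, and it cannot reduce earlier losses below zero. Its compensation must therefore be spread over $K$ raters.

We next treat the attacked history as genuine and attack it again. After $\gamma$ rounds, a new target's ratings are useless, yet robustness forces that target's loss to be almost as small as in the original population. The original loss must therefore have been large. The sessions added along the way supply compensation of order $\gamma^2/K$ per new target, which is the source of the square root.

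### 3.1 Plans

A *plan* is a history without names or realized ratings. It has a roster and a sequence of sessions. Each session $u$ has $\gamma$ *slots*, each served by a set of raters, and a sign $s_u(r)\in\{\pm1\}$ for every rater $r$. Deleting accounts from a plan is defined as for histories.

A *score* assigns a real number $\ell_u(\Pi)$ to each session of each plan $\Pi$ with at most $N$ sessions. We require that it be invariant under isomorphism and satisfy two properties.

- **(P1)** $\ell_u(\Pi)$ depends only on the roster and the sessions up to and including $u$.
- **(P2)** If $|D|\le n$, then $\sum_{u\notin D}\ell_u(\Pi)\le\sum_{u\notin D}\ell_u(\Pi-D)+c$.

Section 3.2 uses only these properties. We obtain scores from recommenders in sections 3.3 and 3.4.

### 3.2 A Chain of Attacks

Fix $g$-sparse parameters and put $L=g\lceil\rho\rceil$. Definition 2 gives
$$gL\le n,\qquad \gamma gL\le M,\qquad \rho/L\le1/g,\qquad \gamma/K\le 1/g. \tag{1}$$

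**Rosters.** Start with one rater for each of $K$ *keys*. To *double* a key, replace each of its raters by a $+$ copy and a $-$ copy. Both copies inherit the original's slots and signs in all existing sessions.

We make $d\le K$ *background* doublings, followed by *special* doublings of keys $\kappa_1,\dots,\kappa_k$, where $k\le\gamma$. All these keys are independent and uniform. If rater $r$ has key $\kappa_i$, let $z_i(r)\in\{\pm1\}$ record the copy from which it descends at the $i$th special doubling. The expected number of raters with any fixed key is
$$(1+1/K)^{d+k}\le e^2<8. \tag{2}$$

**Sessions.** A *stage-$k$ session* is drawn as follows. Its first $k$ slots have keys $\kappa_1,\dots,\kappa_k$, and its other slots have independent uniform keys. Each slot is served by all raters with its key. The session draws its own independent fair signs $\theta_1,\dots,\theta_k$ and sets
$$s(r)=\prod_{i\le k:\ \kappa_i=\mathrm{key}(r)}\theta_i\,z_i(r).$$
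An empty product is $1$.

For $k<\gamma$, a *burst* is obtained by drawing a uniform key and then drawing $L$ independent stage-$k$ sessions conditioned to have that key in slot $k+1$. Each session of a burst, taken alone, is an ordinary stage-$k$ session.

**The chain.** Define random plans recursively, with all new choices independent.

1. $W(d,0)$ has the roster produced by $d$ background doublings. It has $gj$ stage-0 sessions, where $j$ is uniform in $\{0,\dots,M/g-1\}$.
2. $X(d,k)$ is $W(d,k)$ followed by $j$ bursts, where $j$ is uniform in $\{0,\dots,g-1\}$.
3. $W(d,k+1)$ is obtained by doubling $\kappa_{k+1}$ in $X(d,k)$ and appending $gj$ stage-$(k+1)$ sessions, where $j$ is uniform in $\{0,\dots,L/g-1\}$.

Every plan used below has at most $M+\gamma gL\le2M\le N$ sessions.

Let $F(d,k)$ be the expected total score of $X(d,k)$. Let $a(d,k)$ be the expected average score of $g$ independent stage-$k$ sessions appended to $W(d,k)$.

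By (P1) and the random choice of lengths, $a(d,0)$ is also the expected average score of the first $M$ stage-0 sessions. Likewise, $a(d,k+1)$ is the expected average score of $L$ stage-$(k+1)$ sessions appended to the doubled $X(d,k)$.

**LEMMA 1.** $a(d,0)\le a(0,0)+3c\gamma/g$.

**PROOF.** The background doublings add at most $K(e-1)\le2K$ raters in expectation. Take $M$ stage-0 sessions and delete the extra raters, $n$ at a time. By (P2),
$$Ma(d,0)\le Ma(0,0)+c(1+2K/n).$$
Now use $M\ge g$, $n\ge g$ and $K\le M\gamma$. $\square$

The next lemma shows that the recommender gains little by noticing that a burst keeps using the same key.

**LEMMA 2.** If a burst is appended to $X(d,k)$, each of its sessions has expected score at most $a(d,k)+c/g$.

**PROOF.** Append $g$ independent bursts to $W(d,k)$ and fix $j\le L$. Delete every appended session except the $j$th of each burst. This deletes at most $gL\le n$ accounts and leaves $W(d,k)$ followed by $g$ independent stage-$k$ sessions.

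By (P1), the scores within $W(d,k)$ do not change. By (P2), the retained sessions therefore had expected total score at most $ga(d,k)+c$ before the deletion. A uniformly chosen burst is preceded by a plan distributed as $X(d,k)$, so dividing by $g$ gives the result. $\square$

**LEMMA 3.** For $d<K$ and $k<\gamma$,
$$a(d,k+1)\le a(d,k)+\frac2L\big[F(d,k)-F(d+1,k)\big]+\frac{19c}{g}.$$

**PROOF.** Double $\kappa_{k+1}$ in $X(d,k)$ and append $L$ stage-$(k+1)$ sessions. The new sessions have expected total score $La(d,k+1)$.

The key $\kappa_{k+1}$ is uniform and independent of $X(d,k)$, and the old sessions treat its two copies alike. For those sessions, the doubling is just one more background doubling. Their expected total score is therefore $F(d+1,k)$.

Fix $\sigma\in\{\pm1\}$. First delete the new sessions with $\theta_{k+1}\ne\sigma$, of which there are at most $L\le n$. Then delete, one at a time, the raters of key $\kappa_{k+1}$ with $z_{k+1}\ne\sigma$. By (2), this takes at most nine applications of (P2) in expectation.

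Every surviving factor $\theta_{k+1}z_{k+1}(r)$ equals $1$. The remaining plan is thus $X(d,k)$ followed by an initial segment of a burst. The length of that segment is independent of $X(d,k)$ and the burst, and has mean $L/2$.

Let $S_\sigma$ be the expected total score, before any deletion, of the new sessions with $\theta_{k+1}=\sigma$. Lemma 2 gives
$$F(d+1,k)+S_\sigma\le F(d,k)+\frac L2\Big(a(d,k)+\frac cg\Big)+9c.$$
Add the inequalities for the two values of $\sigma$, divide by $L$, and use $L\ge g$. $\square$

The bracketed term is the compensation paid to earlier targets. It telescopes when we sum over $d$.

At stage $\gamma$, call slot $i$ *good* if the roster has at most $N$ raters and $\kappa_i\notin\{\kappa_1,\dots,\kappa_{i-1}\}$. By (1), (2) and Markov's inequality,
$$\Pr(\text{slot } i \text{ is not good})\le 8K/N+\gamma/K\le 9/g. \tag{3}$$

### 3.3 Loss Bound for Robust Recommenders

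Let $R$ be $(n,c)$-robust at capacity $N$. Turn a plan with at most $N$ raters into a random history as follows. Assign uniformly random distinct names to its accounts, and name each item by its target and position. Each slot becomes one item with an independent fair sign $Y$ and label $y=(1+Y)/2$. A rater $r$ serving the slot reports $s_u(r)Y$.

Let $\ell_u(\Pi)$ be the expected loss of $R$ in session $u$. If the roster exceeds $N$, set $\ell_u(\Pi)=0$.

This is a score. Random naming gives invariance, and (P1) holds because $R$ cannot see the future. Deleting accounts from the random history of $\Pi$ gives the random history of $\Pi-D$, so robustness gives (P2). For an oversized roster, (P2) holds because its left side is zero.

**LEMMA 4.** For this score, $a(d,\gamma)\ge\gamma(1/4-3/g)$.

**PROOF.** Consider a good slot $i$ of a stage-$\gamma$ session. Condition on all randomness except this session's $\theta_i$ and this item's $Y$.

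Earlier sessions do not involve $\theta_i$. Neither do earlier slots of this session, since they have other keys. The ratings of the current item depend on $(\theta_i,Y)$ only through $\theta_iY$, which is independent of $Y$. Every prediction therefore has expected loss at least $1/4$. Now apply (3). $\square$

We can now prove the main result.

**THEOREM 5.** Let $R$ be $(n,c)$-robust at capacity $N$, and let $(K,M,\gamma)$ be $g$-sparse. On $\mathcal U(K,M,\gamma)$, with no attacker present, the expected loss of $R$ per item is at least
$$\frac14-\frac{22c+7}{g}.$$

**PROOF.** The expected loss per item is $a(0,0)/\gamma$. Sum Lemma 3 over $k<\gamma$, apply Lemma 1, and average over $d\in\{0,\dots,K-1\}$:
$$\frac1K\sum_{d<K}a(d,\gamma)\le a(0,0)+\frac{22c\gamma}{g}+\frac{2}{LK}\sum_{k<\gamma}\big[F(0,k)-F(K,k)\big].$$
We have $F(K,k)\ge0$ and $F(0,k)\le2M\gamma$. The last term is therefore at most $4\gamma\rho/L\le4\gamma/g$. Apply Lemma 4 to the left side and divide by $\gamma$. $\square$

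**COROLLARY 6.** Fix $c\ge0$ and consider $(n,c)$-robust recommenders at capacity $N$.

(a) If $\gamma=o(\sqrt K)$, $2\le\rho=o(n)$, $K=o(N)$ and $M\le N/2$, then the expected loss per item on $\mathcal U(K,M,\gamma)$ is at least $1/4-o(1)$.

(b) If $n\ge\sqrt N$, there is a structure in which every rating equals the label and the information loss is $\Omega(N^{3/2})$. The implied constant depends only on $c$.

**PROOF.** For (a), let $g\to\infty$ sufficiently slowly and apply Theorem 5 to the first $g\lfloor M/g\rfloor$ sessions. Since $M\ge K/\gamma\to\infty$, these are a $1-o(1)$ fraction of all sessions.

For (b), take $g=\lceil8(22c+7)\rceil$ and
$$K=\lfloor N/g\rfloor,\qquad M=g\lfloor N/(2g)\rfloor,\qquad \gamma=\lfloor\sqrt N/g^3\rfloor. \tag{4}$$
Then $\rho\le g\gamma/2\le n/(2g^2)$, and the other conditions of Definition 2 hold for large $N$. The expected information loss is at least $M\gamma/8$. Some fixed choice of names and schedule attains this average. $\square$

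### 3.4 Loss Bound for Weakly Robust Recommenders

The intermediate histories of section 3.3 need not have identically distributed items. To handle weak robustness, we replace each perfect rating by many weakly informative ones, as in the family $\mathcal P(b)$ of [9].

In the *weak realization* of a plan, names are assigned as before and each slot becomes $m$ items. An item's state consists of independent fair signals $\xi_r\in\{\pm1\}$, which the raters report, and conditionally independent signs $Y_u$ with
$$E[Y_u\mid\xi]=2b\sum_r s_u(r)\,\xi_r. \tag{5}$$
Target $u$ has label $(1+Y_u)/2$. For fixed names, this is a partial information structure whenever the right side of (5) lies in $[-1,1]$.

In a slot served by $w$ raters, the ideal prediction is $\frac12+b\sum s_u(r)\xi_r$, summed over those raters. Its expected loss is $\frac14-wb^2$. Unseen signals average out of (5), so deletion again commutes with realization.

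Take $b=1/(2N)$ and $m=\lceil4N^2/\sqrt g\rceil$. The information that one rater supplies in one slot is $\eta=mb^2$, and $1/\sqrt g\le\eta\le2/\sqrt g$. Let $\mathcal U'(K,M,\gamma)$ be the weak realization of $M$ stage-0 sessions with no doublings. Ignoring all ratings has information loss $M\gamma\eta$ on $\mathcal U'$.

We use the standard bounds on the divergence between Bernoulli distributions, measured in nats:
$$2(p-q)^2\le \mathrm{KL}(p\,\|\,q)\le\frac{(p-q)^2}{q(1-q)}. \tag{6}$$

**THEOREM 7.** Let $R$ be weakly $(n,c)$-robust at capacity $N$, and let $(K,M,\gamma)$ be $g$-sparse. Put
$$\delta=\frac{c+1}{\sqrt g}+\frac{\ln N}{g}.$$
The expected information loss of $R$ on $\mathcal U'(K,M,\gamma)$ is at least $(1-O(\delta))M\gamma\eta$, with an absolute implied constant. In particular, for fixed $c$ and $n\ge\sqrt N$, some structure has information loss $\Omega(N^{3/2}/\log^4N)$.

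**PROOF.** We may assume that $\delta$ is below a small absolute constant, since information loss is nonnegative. In particular, $c/g\le\eta$.

*The score.* Define the *gain* of a session as $\gamma m/4$ minus the expected loss of $R$ in the weak realization. For an oversized roster, define it as $\eta$ times the sum of the session's slot sizes. This last quantity bounds the gain in every plan and cannot increase under deletion. Hence $15\gamma\eta-\text{gain}$ satisfies (P1) and (P2), and we use it as our score.

In the chain, every slot has expected size at most $2e^2<15$. This remains true when we condition on the random lengths. Every session therefore has nonnegative expected score under that conditioning. Scores are also at most $\gamma m$.

Write $a(0,0)=15\gamma\eta-G$. We must show that $G=O(\delta\gamma\eta)$, so we may assume $G\ge0$.

*The last stage.* Consider a good slot $i$ with $w$ raters. Reveal the whole plan to the recommender except this session's $\theta_i$. Let $\mu_t$ be the posterior mean of $\theta_i$ after $t$ items of the slot.

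Given $\theta_i$, the law of one item's ratings and label has divergence at most $4b^2w$ from the uniform law, by (6). The first $t$ items therefore carry at most $4tb^2w$ nats about $\theta_i$. The left side of (6) gives $E\mu_t^2\le8tb^2w$.

The gain on the next item is at most $b^2w\,E\mu_t^2$, so the gain in the slot is at most $4\eta^2w^2$. In a slot that is not good, it is at most $\eta w$. We also have $Ew^2\le4(1+3/K)^{2K}\le4e^6$. By (3) and Cauchy–Schwarz, the expected gain per slot is $O(\eta^2+\eta/\sqrt g)$. Thus
$$a(d,\gamma)\ge15\gamma\eta-O(\delta\gamma\eta). \tag{7}$$

*The available compensation.* Let $T(d,k)$ be the expected total score of $W(d,k)$. For $d<K$,
$$
\begin{aligned}
T(d,0)&\le Ma(d,0),\\
F(d,k)&\le T(d,k)+gL\,a(d,k)+cL,\\
T(d,k+1)&\le F(d+1,k)+La(d,k+1),\\
F(d+1,k)&\le F(d,k)+8c.
\end{aligned}
$$
The first three follow by extending a random initial segment to its full length and using nonnegativity, together with Lemma 2 for the second. The fourth follows from (P2) and (2) by undoing one doubling. Combining them gives
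$$F(d,k)\le Ma(d,0)+2gL\sum_{j\le k}a(d,j)+9\gamma cL. \tag{8}$$

*Averaging.* Put $\lambda=10\ln N$. Let a bar denote the average over $d\in\{0,\dots,K-1\}$ with probabilities $p_d\propto e^{\lambda d/K}$. Then $p_0\le N^{-5}$ and $p_d-p_{d-1}\le\lambda p_d/K$. Since $0\le F\le N\gamma m\le4\eta N^4$, summation by parts gives
$$\sum_dp_d\big[F(d,k)-F(d+1,k)\big]\le4\eta+\frac\lambda K\bar F_k .$$

Suppose that $\bar a_j\le16\gamma\eta$ for all $j\le k$. Then (1) and (8) give $\bar F_k\le57M\gamma\eta$. By Lemma 3,
$$\bar a_{k+1}\le\bar a_k+\frac{8\eta}{L}+\frac{114\lambda\eta\rho}{L}+\frac{19c}{g}\le\bar a_k+O(\delta\eta).$$
Lemma 1 gives $\bar a_0\le15\gamma\eta-G+O(\delta\gamma\eta)$. Since $\delta$ is small, the supposition holds at every stage by induction, and
$$\bar a_\gamma\le15\gamma\eta-G+O(\delta\gamma\eta).$$
Comparison with (7) yields $G=O(\delta\gamma\eta)$.

For the last claim, use (4) with $g=\lceil C\ln N\rceil$, where $C$ is a sufficiently large constant. $\square$

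### 3.5 Loss Bound for a Per-Sybil Guarantee

An operator who cannot bound the number of sybils may instead ask that each cause at most $\varepsilon$ damage. This permits a chain of much larger attacks, and the loss becomes proportional to the number of rater–target pairs.

**THEOREM 8.** Suppose that names are unlimited and that $R$ is weakly $(n,\varepsilon n)$-robust for every $n$, where $0<\varepsilon\le1$. For all $K$ and $M$, there is a structure with $K$ raters and $M$ targets, in which every rater is equally informative about every target, whose information loss is at least
$$KM\Big(\frac3{16}\ln\frac1\varepsilon-5\Big).$$

**PROOF.** Put $B=\lceil1/\varepsilon\rceil$. We define plans at levels $k=0,\dots,K$, now allowing signs to be zero.

At level $k$, each of the first $k$ keys has $B$ raters, and each other key has one. There are $MB^k$ sessions, each with one slot per key, served by all raters of that key. Each type $\theta\in\{1,\dots,B\}^k$ is assigned to exactly $M$ sessions, in uniformly random order. A session gives sign $1$ to rater $\theta_i$ of each key $i\le k$ and to the sole rater of each other key. All other signs are zero.

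Use weak realizations with $b=1/(4K)$ and $m$ items per slot, drawing names from a sufficiently large finite pool. The ideal loss per session is the same at all levels. Let $V_k$ be the expected information loss at level $k$.

For each $j\le B$, delete the sessions with $\theta_k\ne j$ and all raters of key $k$ except the $j$th. This deletes at most $2MB^k$ accounts and leaves a random plan of level $k-1$. Summing the robustness inequalities over $j$ gives
$$V_k\le B\,(V_{k-1}+2\varepsilon MB^k).$$
Since $\varepsilon B\le2$, iteration gives $V_0\ge V_K/B^K-4KM$.

At level $K$, let $\Theta$ be the list of types. Its entropy is
$$H(\Theta)=\ln\frac{(MB^K)!}{(M!)^{B^K}}\ge MB^K(K\ln B-1).$$
Condition on the names. For each item, let $p$ be the ideal prediction and let $\hat p$ be its conditional mean given what the recommender has seen. Both lie in $[1/4,3/4]$. By (6), the information loss on the item is at least
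$$E(p-\hat p)^2\ge\tfrac3{16}E\,\mathrm{KL}(p\,\|\,\hat p).$$
Each item's ratings are independent of $\Theta$ and the past. By the chain rule, these divergences therefore sum to the mutual information between $\Theta$ and the history. As $m\to\infty$, the history identifies $\Theta$, so this information tends to $H(\Theta)$.

For large $m$, then, $V_0$ is at least the stated bound. Some fixed naming attains this average. $\square$

## 4. AN UPPER BOUND ON INFORMATION LOSS

We now show that the exponent in Corollary 6(b) cannot be improved. The construction uses the compensation that appeared in Lemma 3. It deliberately incurs some loss early on and incurs less of it when more accounts are present. Each sybil thereby pays for the cost of identifying it.

A *rule* is any function that predicts from the current session so far, including the current item's ratings. The ideal recommenders for $\mathcal U$ and $\mathcal U'$ are rules. Fix a finite nonempty class $\mathcal A$ of rules.

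We use the specialist method of Freund, Schapire, Singer and Warmuth [3], and include its short proof. Christiano [2] has applied specialists indexed by sets of users to collaborative prediction.

**LEMMA 9.** Let finitely many experts have positive weights $\pi_e$ summing to at most $1$. At each step, a nonempty set of them is *awake*, and each awake expert offers a forecast $p_e\in[0,1]$. There is a forecast $p\in[0,1]$ such that, at all times and for every $e$,
$$Z_e:=\sum_{\text{steps with }e\text{ awake}}\big[(p-y)^2-(p_e-y)^2\big]\le2\ln(1/\pi_e).$$

**PROOF.** Let $p$ be the average of the awake forecasts with weights $\pi_e\exp(Z_e/2)$. The function $p\mapsto\exp(-(p-y)^2/2)$ is concave on $[0,1]$. By Jensen's inequality, the total weight of the awake experts does not increase. The other weights do not change, so every weight remains at most $1$. $\square$

**Groups.** Put $Q=\lceil\sqrt N\rceil$. Partition the target names into at most $Q$ groups of size at most $Q$. Each group is served separately, using only the roster $J$ and its own sessions. The rest of the construction concerns one group.

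**Probation.** Put $T_1=\lceil16Q\ln(4N)\rceil$ and $T_2=\lceil16N\ln(4N)\rceil$. Two kinds of item are *probationary*.

- The first $T_1$ items of the group's $j$th session each carry a *personal surcharge* of $\frac18(1-j/Q)$.
- The first $T_2$ items of the whole group each carry a *group surcharge* of $\frac18(1-|J|/N)$.

On a probationary item with total surcharge $v\le1/4$, the *forecast* is $1/2$, and the prediction is $1/2\pm\sqrt v$ with a fair random sign. For either label, the expected loss is the loss of the forecast plus $v$.

**Other items.** Every other item is a step of Lemma 9, and the recommender predicts the resulting forecast. There are two kinds of expert.

- Each rule in $\mathcal A$ has weight $1/(3|\mathcal A|)$ and is always awake.
- Each nonempty set $D$ of names has weight $(4N)^{-|D|}$. It is awake if the current target is outside $D$ and $D$ contains a roster member or an earlier target of the group. It offers the forecast that this same construction would make for the current item with $D$ deleted from the history.

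The recursion terminates because each deletion reduces the number of accounts present. The weights sum to at most $\frac13+(1+\frac1{4N})^{2N}-1<1$.

**LEMMA 10.** This recommender is $(n,0)$-robust for every $n$.

**PROOF.** It suffices to consider one group. Fix its history $h$ and a set $D$, and put $h'=h-D$. Call an item *genuine* if its target is outside $D$.

A genuine item that is probationary in $h$ is probationary for the same reason in $h'$. Each of its surcharges is at least as large in $h'$. Such items contribute no positive damage.

If all genuine items are probationary in $h$, we are done. Otherwise, let $u$ be the last genuine target with a non-probationary item. We may end $h$ after $u$'s session and remove from $D$ all accounts that do not appear. Suppose that $D$ now contains $n_T$ targets and $n_R$ raters. We may assume it is nonempty.

Target $u$ has more than $T_1$ items, and its position is lower by $n_T$ in $h'$. The personal surcharges on genuine items are therefore smaller in $h$ by at least
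$$\frac{n_TT_1}{8Q}\ge2n_T\ln(4N). \tag{9}$$

Suppose first that $h'$ has at least $T_2$ items. Its group surcharges total $\frac{T_2}8(1-\frac{|J|-n_R}{N})$, while the genuine items of $h$ carry at most $\frac{T_2}8(1-\frac{|J|}N)$. This is a further saving of at least $2n_R\ln(4N)$.

The forecasts in $h$ and $h'$ agree on genuine items that are probationary in $h$, and on those that precede every deletion. The remaining genuine items are exactly the steps at which expert $D$ is awake. By Lemma 9, the forecast loss in $h$ exceeds that in $h'$ by at most $2(n_T+n_R)\ln(4N)$. The two savings cover this amount.

Suppose instead that $h'$ has fewer than $T_2$ items. Let $D_T$ be the set of deleted targets. It is nonempty, since $h$ has more than $T_2$ items. The histories $h'$ and $h-D_T$ have the same items, so all forecasts in both are $1/2$. Applying Lemma 9 to expert $D_T$ bounds the excess forecast loss by $2n_T\ln(4N)$, which (9) covers. $\square$

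**THEOREM 11.** In the model of section 2, for every capacity $N\ge2$ and every finite nonempty class $\mathcal A$ of rules, there is a randomized recommender that is $(n,0)$-robust for every $n$. On every history, its expected total loss exceeds that of the best rule in $\mathcal A$ by at most
$$O\big(N^{3/2}\log N+\sqrt N\log|\mathcal A|\big).$$

**PROOF.** Robustness is Lemma 10. Each group has at most $QT_1+T_2=O(N\log N)$ probationary items, each with expected loss at most $1/2$. On its other items, Lemma 9 bounds the excess over any rule by $2\ln(3|\mathcal A|)$. Sum over the groups. $\square$

Let $\mathcal A$ consist of the rule that copies an item's rating, extended arbitrarily to items that do not have exactly one. For fixed $c$ and any $n\ge\sqrt N$, the best worst-case excess loss over this rule is then between $\Omega(N^{3/2})$ and $O(N^{3/2}\log N)$.

## 5. DISCUSSION AND FUTURE WORK

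The lower bounds place no restriction on computation or on how reputations are represented. They also apply to recommenders that must handle overlapping sessions or that do not see the roster, since those recommenders can be run in our model.

The bounds do depend on the attacker's abilities. Sybils must be able to act as targets. In Theorems 5 and 7, sybil raters may also be as well informed as genuine ones, which goes beyond the random noise attacks of [9]. In Theorem 8, the deleted raters are pure noise for the remaining targets. We do not know whether the square-root bound holds against uninformed attackers, or when events carry timestamps.

The definition of damage also matters. Following [9], we compare a recommender under attack with the same recommender in the absence of attack. Comparison with an ideal rule is much cheaper. Apply Lemma 9 with one equally weighted expert for each of the $4^N$ possible sets of sybils. Let each expert be awake for the other targets and apply the rule to the other raters' ratings. Under any attack, the genuine targets then lose less than $3N$ relative to the rule. Thus constant excess loss per account is achievable, but holding total damage to a constant raises that cost to order $\sqrt N$ per account. A designer working with sparse data has good reason to prefer the first guarantee.

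The recommender of section 4 establishes the exponent, but it is not practical: it enumerates sets of accounts and adds noise on purpose. It remains open whether its bound can be achieved efficiently, with overlapping sessions, or with raters who join later. The factor $\log N$ between our bounds is also open.

## 6. OTHER RELATED WORK

The closest work is that of Resnick and Sami [8, 9]. DSybil [14] limits sybil damage using a decision-maker's repeated experience with the same sources. Yan and Van Roy [13] bound the distortion of linear collaborative filtering algorithms in terms of the fraction of manipulated data. The limits of transitive trust under sybil attacks have been studied in models of transactions and work exchange [10, 11].

Christiano [1, 2] shares feedback among many users and guarantees that every honest group performs nearly as well as an external benchmark. Those guarantees do not compare the algorithm with its own unattacked run, so they are consistent with our lower bounds.

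Aggregate robustness resembles population monotonicity in cooperative games [12], although it protects only the total loss of the remaining users. Immorlica, Mahdian and Mirrokni [5] use symmetric random instances to prove limits on cross-monotonic cost sharing, and our symmetrization is in that spirit. Chaining a guarantee across neighboring inputs is familiar from packing arguments in differential privacy [6]. The surcharges of section 4 recall the dues that newcomers pay in the model of Friedman and Resnick [4].

## 7. CONCLUSION

For one target, the information cost of manipulation-resistance is a logarithmic entrance fee. We have shown that this fee cannot simply be shared among many targets when sybils may act as informed raters and as targets. With a visible roster and consecutive sessions, holding the total damage from at least $\sqrt N$ sybils to a constant costs $\sqrt N$ units of information per account in the worst case, up to a logarithmic factor. On sufficiently sparse data, that is essentially all the information there is.
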